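# The Price of Conservative Updates in Online Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An online classifier is conservative if it learns only from its mistakes, like the Perceptron. It is aggressive if it also learns from correctly classified examples, like Passive-Aggressive and AROW. Aggressive algorithms tend to win in experiments, although the classical worst-case mistake bounds can be met conservatively.

We determine what aggressive updates are worth on i.i.d. data with label noise at most $\eta\le1/4$. For linear classifiers in $d\ge3$ dimensions, the optimal regret over $T$ rounds with $U$ aggressive updates is $d+\eta Td/(U+\sqrt{\eta Td})$, up to logarithmic factors. Hence, at any fixed noise level, every conservative algorithm has regret $\Omega(\sqrt T)$, whereas aggressive ones achieve polylogarithmic regret. The same law holds for large-margin classifiers and, up to constant factors, for selecting one of many features. For an arbitrary VC class, conservative algorithms achieve polylogarithmic regret if and only if the star number is finite. Finally, we give a family of separable distributions on which Passive-Aggressive makes at most two mistakes in expectation, while no conservative algorithm can guarantee $o(\sqrt T)$.

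## 1 Introduction

Online classification algorithms differ in what they do after a correct prediction. The Perceptron, Winnow (Littlestone, 1988) and the second-order Perceptron (Cesa-Bianchi et al., 2005a) discard the example, and are called conservative. Passive-Aggressive (Crammer et al., 2006) and AROW (Crammer et al., 2009) still update when the margin is small, and are called aggressive. The second kind often performs better in practice.

Theory has given little support to this observation. If a deterministic algorithm has a mistake bound on all separable sequences, then erasing the correct rounds from its memory preserves the bound (Littlestone, 1988). Orabona, Crammer and Cesa-Bianchi (2015) took up the question with their generalized online mirror descent. For an update of Passive-Aggressive type, they obtained the Perceptron bound plus a term that can be negative. This compares two upper bounds. It leaves open whether a better conservative algorithm would erase the advantage.

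Learning from mistakes alone has been studied mainly without noise, as learning from random counterexamples (Bshouty and Gavinsky, 2002; Głuch and Urbanke, 2021; Braverman et al., 2026). The results there are positive: for a VC class, polylogarithmically many counterexamples suffice. Restricted feedback is also the subject of apple tasting (Helmbold et al., 2000) and label-efficient prediction (Cesa-Bianchi et al., 2005b). In those models some labels are hidden, whereas a conservative learner sees every example and then forgets most of them.

In this paper we show that under label noise the gap between the two kinds of algorithms is exponential, and we determine the whole tradeoff between them. With noise level $\eta$, horizon $T$ and a budget of $U$ aggressive updates, the minimax regret is governed by

$$
\Psi(V)=V+\frac{\eta TV}{U+\sqrt{\eta TV}}~. \tag{1}
$$

Here $V=d$ for halfspaces in $\mathbb R^d$, $V=1/\gamma^2$ for margin $\gamma$, and $V=\ln N$ for selecting one of $N$ features. The first two results are tight up to logarithmic factors, and the third up to constants when $N$ is large. The lower bounds allow randomization, a clock, and unlimited computation and storage. In particular, a conservative learner pays as much for independent label flips as it would for adversarial ones.

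We then identify the classes for which the gap occurs. The deciding quantity is the star number $s$, introduced by Hanneke and Yang (2015) for active learning and used by Foster et al. (2021) for contextual bandits. As the horizon grows, the optimal conservative regret is $s$ up to logarithmic factors when $s$ is finite. For every other VC class it is $\sqrt T$ up to logarithmic factors. The upper bound for finite $s$ uses the entropy method of Gilmer (2022), following its application to sparsification by Brakensiek and Guruswami (2025).

Finally, we locate the source of the advantage. For feature selection it disappears on worst-case sequences, and also when the conservative learner is given unlabeled data. On suitable separable distributions, Passive-Aggressive itself outperforms every conservative algorithm.

## 2 Online classification with a budget of updates

Let $\mathcal H$ be a class of $\{-1,+1\}$-valued classifiers on a set $\mathcal X$. To express margin conditions, we allow classifiers that are undefined on part of $\mathcal X$ (Alon et al., 2021). A class is *total* if this does not happen.

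Fix $0<\eta\le1/4$ and $T\ge2$. Let $\mathcal P(\mathcal H,\eta)$ be the set of distributions $P$ on $\mathcal X\times\{-1,+1\}$ that have a *target* $h\in\mathcal H$, defined almost surely, with $P(y\ne h(x)\mid x)\le\eta$.

The examples $(x_t,y_t)$ are drawn independently from $P$. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its regret and its expected number of disagreements with the target are

$$
R_T=\mathbb E\sum_{t=1}^T\bigl(\mathbb I\{\hat y_t\ne y_t\}-\mathbb I\{h(x_t)\ne y_t\}\bigr),
\qquad
D_T=\mathbb E\sum_{t=1}^T\mathbb I\{\hat y_t\ne h(x_t)\}~.
$$

A disagreement raises the conditional probability of a mistake by an amount in $[1/2,1]$. Therefore $D_T/2\le R_T\le D_T$.

A learner has a random seed and a *record*, which is initially empty. Its prediction is an arbitrary function of the seed, the time $t$, the record and $x_t$. Depending on these and on $y_t$, it may then *update*, which means appending $(t,x_t,y_t)$ to the record. We assume that it updates on every mistake, since it is free to ignore entries.

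An update after a correct prediction is *aggressive*, and $U_T$ denotes the expected number of such updates. A learner that makes none is *conservative*. This includes mistake-driven mirror descent with any regularizers that depend on time, past mistakes and the current instance.

We write $\mathcal R(\mathcal H,U)$ for the infimum of $\sup_PR_T$ over learners satisfying $\sup_PU_T\le U$, where $P$ ranges over $\mathcal P(\mathcal H,\eta)$. Learners know $\mathcal H$, $\eta$, $T$ and $U$. The conservative case is $U=0$, and the unrestricted case is $U=T$.

### 2.1 Notation and standard facts

We set $L=\ln(eT)$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Entropies are in nats, and we make the customary measurability assumptions.

The class $\mathcal H$ *contains $k$ independent stars of size $s$* if there are distinct points $x_{j,i}$, for $j\in[k]$ and $i\in[s]$, and a labeling $g$ of them with the following property. For every $(i_1,\dots,i_k)\in[s]^k$, some $h\in\mathcal H$ realizes the labeling obtained from $g$ by flipping $x_{1,i_1},\dots,x_{k,i_k}$. The *star number* is the supremum of the sizes of single stars whose center $g$ is also realized by $\mathcal H$.

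We use two standard facts. First, if $\mathcal H$ shatters $d\le T$ points, then

$$
\mathcal R(\mathcal H,U)\ge d/8 . \tag{2}
$$

Indeed, take the uniform distribution on these points and a random noiseless labeling. In each of the first $\lceil d/2\rceil$ rounds the instance is new with probability at least $1/2$.

Second, let $\mathcal H$ be total with VC dimension $d\ge1$. Let $g$ minimize the empirical error over $\mathcal H$ on $n\le T$ independent examples from $P\in\mathcal P(\mathcal H,1/4)$. The bound of Massart and Nédélec (2006) gives

$$
\mathbb E\,P\bigl(g(x)\ne h(x)\bigr)\le\frac{CdL}{n+1}~. \tag{3}
$$

## 3 A general lower bound

Our main tool is a family of distributions in which the positive examples have the same law whatever the target is. Information about the target then comes only from negative examples. Most of these lie where the target is negative, and recording one of them costs either a disagreement or an aggressive update.

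**Lemma 1.** Let $\nu$ be a distribution on $\mathcal X$ and let $g,h_1,\dots,h_N$ be classifiers. Assume that each set $A_i=\{h_i\ne g\}$ has $\nu(A_i)=\Delta\in(0,1/34]$. Let $1\le m\le T/32$ and $0<\beta\le1/16$ satisfy $\Delta m\le\ln(1/\beta)/272$, and assume that

$$
\text{for every }F:\mathcal X\to[0,T]\text{ with }\mathbb E_\nu F\le m,\quad
\bigl|\{i:\mathbb E_\nu[F\mid A_i]>16m\}\bigr|\le\beta N . \tag{4}
$$

Then there are distributions $P_1,\dots,P_N$, where $P_i$ has target $h_i$ and noise rate exactly $\eta$, such that every learner satisfies

$$
\frac{2D_T}{\eta\Delta T}+\frac{3(D_T+U_T)}{m}\ge\frac12
$$

on average over $i\in[N]$.

*Proof.* By multiplying labels and predictions by $-g(x)$, we may assume $g\equiv-1$. Let

$$
\delta=\frac{\eta\Delta}{\eta\Delta+(1-\eta)(1-\Delta)}\in[\eta\Delta,\Delta].
$$

Under $P_i$, draw $x$ from $\delta\,\nu(\cdot\mid A_i)+(1-\delta)\,\nu(\cdot\mid A_i^c)$, and flip $h_i(x)$ with probability $\eta$. The density of $(x,+1)$ with respect to $\nu$ is the same on and off $A_i$, namely

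$$
p=\frac{\delta(1-\eta)}{\Delta}=\frac{(1-\delta)\eta}{1-\Delta}~.
$$

Given $y=-1$, the instance has a density $f_i$ that is constant on $A_i$ and equal to a larger constant elsewhere. Hence $|f_i-1|\le1$ on $A_i$, and $|f_i-1|\le\Delta/(1-\Delta)$ off $A_i$. Let $Q$ be the distribution under which $x\sim\nu$ and, independently, $y=+1$ with probability $p$.

The claim is linear in $D_T$ and $U_T$, so we may fix the seed. Let $O_t$ consist of $y_t$, together with $x_t$ if the learner updates in round $t$. Let $E_t$ be the set of $x$ such that the learner would update on $(x,-1)$ in round $t$. This set is determined by $O_1,\dots,O_{t-1}$. Put $e_t=\nu(E_t)$ and $e_{t,i}=\nu(E_t\mid A_i)$.

We first show that the conditional laws of $O_t$ given the past satisfy

$$
\mathrm{KL}(P_i\,\|\,Q)\le4\Delta(e_t+e_{t,i}). \tag{5}
$$

The law of $y_t$ is the same under both distributions, and so is the law of $O_t$ given $y_t=+1$. Given $y_t=-1$, we bound the divergence by the $\chi^2$ divergence. Let $I=\int_{E_t}(f_i-1)^2d\nu$, so that $I\le\Delta(e_{t,i}+e_t)$. If $e_t\le1/2$, the Cauchy–Schwarz inequality gives

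$$
\chi^2=I+\frac{\bigl(\int_{E_t}(f_i-1)\,d\nu\bigr)^2}{1-e_t}\le\frac I{1-e_t}\le2I .
$$

If $e_t>1/2$, data processing gives $\chi^2\le\int(f_i-1)^2d\nu\le2\Delta\le4\Delta e_t$. This proves (5).

Let $\tau_i$ be the first $t\le T$ such that $\sum_{r\le t}e_r>m$ or $\sum_{r\le t}e_{r,i}>16m$. Set $\tau_i=T+1$ if there is no such $t$. The event $\{t<\tau_i\}$ is determined before round $t$. By (5) and the chain rule, the laws of $(O_t)_{t<\tau_i}$ under $P_i$ and $Q$ have divergence at most $68\Delta m$. These observations determine the event

$$
G_i=\Bigl\{\tau_i\le T\ \text{ and }\ \sum_{r\le\tau_i}e_r\le m\Bigr\}.
$$

On any trajectory, let $t_0\le T$ be the last time with $\sum_{r\le t_0}e_r\le m$, and apply (4) to $F=\sum_{r\le t_0}\mathbb I_{E_r}$. It shows that at most $\beta N$ of the events $G_i$ occur. The average of $Q(G_i)$ is therefore at most $\beta$.

The divergence between Bernoulli laws with means $a$ and $b$ is at least $a\ln(1/b)-\ln2$. Using data processing and convexity, we get

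$$
\frac1N\sum_{i=1}^NP_i(G_i)\le\frac{68\Delta m+\ln2}{\ln(1/\beta)}\le\frac12 .
$$

Now define $S_1=\sum_{t\le T}(1-e_{t,i})$ and $S_2=\sum_{t\le T}\nu(E_t\setminus A_i)$, and suppose that $G_i$ fails. If $\tau_i=T+1$, then $S_1\ge T-16m\ge T/2$. Otherwise $\sum_{r\le\tau_i}e_r>m$ and $\sum_{r\le\tau_i}e_{r,i}\le16m+1\le17m$, which gives $S_2\ge m-17\Delta m\ge m/2$. Thus, on average over $i$,

$$
\frac{2\,\mathbb E_{P_i}S_1}{T}+\frac{2\,\mathbb E_{P_i}S_2}{m}\ge\frac12 . \tag{6}
$$

Outside $E_t$ the learner predicts $-1$, because it updates on every mistake. It therefore disagrees with $h_i$ on $A_i\setminus E_t$, and $D_T\ge\delta\,\mathbb ES_1\ge\eta\Delta\,\mathbb ES_1$.

A round with $x_t\in E_t\setminus A_i$ and $y_t=-1$ is either a disagreement or an aggressive update. Its conditional probability is at least $\frac34\nu(E_t\setminus A_i)$, so $D_T+U_T\ge\frac34\mathbb ES_2$. Substituting both estimates in (6) completes the proof. ∎

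We apply the lemma with independent sets $A_i$ and with disjoint ones. Let $\mathcal F_N$ be the class of the $N$ coordinate functions $x\mapsto x_i$ on $\{-1,+1\}^N$.

**Corollary 1.** Assume that a learner has $R_T\le R$ and $U_T\le U$ for every $P\in\mathcal P(\mathcal H,\eta)$.

(a) If $\mathcal H=\mathcal F_N$ and $N\ge\max\{T^2,256\}$, then $R+\ln N\ge c\,\Psi(\ln N)$.

(b) If $\mathcal H$ contains $k$ independent stars of size $s$, then $R+U+k\ge cks$ or $R+k\ge c\,\Psi(k)$.

*Proof.* Set $V=\ln N$ in (a) and $V=k$ in (b). Solving a quadratic inequality shows that $R+V\ge c\,\Psi(V)$ follows from

$$
(R+V)(R+V+U)\ge c\,\eta TV . \tag{7}
$$

(a) Let $m=12(2R+U)+V$. If $m>T/32$, then (7) is immediate. Otherwise set $\Delta=V/(544m)$, $\beta=N^{-1/2}$ and $g\equiv-1$. Under $\nu$, let the coordinates be independent, each equal to $+1$ with probability $\Delta$.

The functions $(\mathbb I_{A_i}-\Delta)/\sqrt{\Delta(1-\Delta)}$ are orthonormal. For each index counted in (4), the inner product of this function with $F$ is at least $15m\sqrt\Delta$. Since $\mathbb E_\nu F^2\le Tm$, Bessel's inequality bounds the number of such indices by $T/(225\Delta m)\le T\le\beta N$.

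Lemma 1 now applies. Since $D_T\le2R$, its second term is at most $1/4$. Hence $R\ge\eta\Delta T/16$, which implies (7).

(b) Let $n=100+\lceil2400(2R+U)/k\rceil$. If $n>s$, the first alternative holds. If $n>T/k$, then (7) is immediate. Otherwise keep $n$ points of each star, and let $T'=\lfloor T/k\rfloor\ge n$.

For a single star, Lemma 1 applies with horizon $T'$, uniform $\nu$, $\Delta=1/n$, $m=n/100$ and $\beta=1/16$. Condition (4) is Markov's inequality. Call the resulting distributions $P_{j,i}$. Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$. In each round, choose $j\in[k]$ uniformly and draw the example from $P_{j,i_j}$. This mixture belongs to $\mathcal P(\mathcal H,\eta)$.

Fix $j$. Condition on the star chosen in every round, and on the targets and examples of the other stars. The learner then acts as a learner for star $j$ alone, with the conditioned data as part of its seed. With probability at least $1/2$ this star receives at least $T'$ rounds, and we apply Lemma 1 to the first $T'$ of them. Summing over $j$ gives

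$$
\frac{4nR}{\eta T'}+\frac{300(2R+U)}{n}\ge\frac k4 .
$$

The second term is at most $k/8$. Therefore $R\ge\eta T/(64n)$, which implies (7). ∎

## 4 Algorithms with few aggressive updates

A sample made of all the mistakes and a few correct rounds overrepresents the noisy labels. Both algorithms in this section correct this by also discarding some mistakes. They keep the two labels of an instance with probabilities whose ratio is at most $1/(4\eta)$. The kept sample then has noise at most $1/4$.

### 4.1 Finite pools of experts

We start with a subsampled version of Weighted Majority (Littlestone and Warmuth, 1994). Without subsampling, the $O(\ln N)$ regret of exponential weights under bounded noise is known; see Ben-David et al. (2009). The prediction of an expert may depend on $t$, on $x_t$ and on the examples kept so far.

> **Algorithm 1: Subsampled Weighted Majority**
>
> **Parameters:** $0<\rho\le\theta\le1$ with $4\eta\theta\le\rho$.
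>
> **Initialize:** give weight $1$ to each of $N$ experts.
>
> For $t=1,\dots,T$:
> 1. Compute the weighted majority vote $b_t$.
> 2. Keep the example with probability $\rho$ if $y_t=b_t$, and with probability $\theta$ otherwise.
> 3. If it is kept, halve the weight of every expert that misclassified it.

**Lemma 2.** Assume that, on every run, some expert agrees with the target $h$ on all kept rounds. Then the expected number of rounds with $b_t\ne h(x_t)$ is at most $16(\ln N)/\theta$.

*Proof.* Let $W_t$ be the total weight before round $t$, multiplied by $2$ for each noisy label kept so far. Then $W_1=N$ and $W_{T+1}\ge1$.

Condition on the past and on $x_t$, and let $q$ be the fraction of the weight that disagrees with $h(x_t)$. Keeping a clean label multiplies $W_t$ by $1-q/2$, and has some probability $a\ge3\rho/4$. Keeping a noisy label multiplies $W_t$ by $1+q$, and has probability at most $\eta\theta\le a/3$. The expected change in $\ln W_t$ is thus at most $-aq/6$.

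If $b_t\ne h(x_t)$, then $q\ge1/2$ and $a\ge3\theta/4$, so this change is at most $-\theta/16$. Summing over $t$ proves the claim. ∎

**Corollary 2.** If a pool of $N\ge2$ experts satisfies the assumption of Lemma 2 for every target in $\mathcal H$, then $\mathcal R(\mathcal H,U)\le C\,\Psi(\ln N)$.

*Proof.* Let $V=\ln N$, $\rho\le1/2$ and $\theta=\min\{1/2,\rho/(4\eta)\}$. The bound of Lemma 2 is at most $32V+64\eta V/\rho$.

If $U\ge\sqrt{\eta TV}$, predict $b_t$ and take $\rho=\min\{1/2,U/T\}$. The expected number of aggressive updates is at most $\rho T\le U$.

Otherwise take $\rho=\min\{1/2,\sqrt{\eta V/T}\}$, and predict $-b_t$ with probability $\rho$. An example with $y_t=b_t$ is now a mistake with probability $\rho$. Any other example is a mistake with probability $1-\rho\ge\theta$. Step 2 can therefore be carried out by subsampling the mistakes. This learner is conservative, and its randomization adds at most $\rho T$ disagreements. ∎

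### 4.2 VC classes

A learner with few updates never holds a sample large enough to build a fine cover of $\mathcal H$. We use boosting instead. Boosting from counterexamples goes back to Bshouty and Gavinsky (2002), and the clipped vote below is taken from Głuch and Urbanke (2021). We combine it with randomized predictions and the subsampling above in order to handle noise.

For an integer $z$, let $\sigma(z)=2^{z-1}$ if $z\le0$ and $\sigma(z)=1-2^{-z-1}$ if $z\ge0$. Then $\sigma(z)+\sigma(-z)=1$ and $\sigma(z+1)\le2\sigma(z)$.

> **Algorithm 2: Subsampled Clipped Voting**
>
> **Parameters:** an integer $J\ge0$ and $\rho\in[0,1]$.
>
> **Initialize:** $F_1\equiv0$. Let $a_k=\bigl(1+\frac1{2J+4}\bigr)^{k-1}$ and $n_k=\lceil a_k\rceil$.
>
> In each of the $n_k$ rounds of epoch $k=1,2,\dots$:
> 1. On instance $x$, predict $b$ with probability $\pi_b=\sigma(bF_k(x))$.
> 2. Update on a mistake, and with probability $\rho$ otherwise. Thus $(x,b)$ is recorded with probability $\lambda_b=\pi_{-b}+\rho\pi_b$.
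> 3. Subsample the recorded examples, so that $(x,b)$ is kept with overall probability $w_b=\min\{\lambda_b,\lambda_{-b}/(4\eta)\}$.
>
> At the end of the epoch, let $g_k\in\mathcal H$ minimize the error on its kept examples. Let $F_{k+1}$ be $F_k+g_k$ clipped to $[-J,J]$.

**Lemma 3.** Let $\mathcal H$ be total with VC dimension $d\ge1$, and let $\phi=\max\{\rho,2^{-J-1}\}$. Algorithm 2 satisfies $U_T\le\rho T$ and

$$
D_T\le C\Bigl(2^{-J}T+d(J+1)L^2\bigl(1+\eta/\phi\bigr)\Bigr).
$$

*Proof.* The bound on $U_T$ is clear. Put $\kappa=\max\{1,4\eta/\phi\}$. Since $4\eta\le1$ and $\lambda_b\ge\max\{\pi_{-b},\phi\}$, we have

$$
w_{-b}\le\frac{w_b}{4\eta}\qquad\text{and}\qquad w_b\ge\frac{\pi_{-b}}\kappa . \tag{8}
$$

Let $z_k(x)=-h(x)F_k(x)$, so that $\sigma(z_k(x))$ is the probability of a disagreement at $x$.

Consider a completed epoch $k$ and condition on the earlier ones. Its kept examples are independent draws from $dP'=w_y(x)\,dP/Z$, where $Z$ is the probability of keeping an example. By the first inequality in (8), the odds of a noisy label under $P'$ are at most $1/3$. Thus $P'\in\mathcal P(\mathcal H,1/4)$.

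The number $n$ of kept examples is binomial, so $\mathbb E[1/(n+1)]\le1/(n_kZ)$. By (3), $\mathbb E[Z\,P'(g_k\ne h)]\le CdL/n_k$. A label is clean with probability at least $3/4$, so the second inequality in (8) gives

$$
\mathbb E\bigl[\sigma(z_k(x))\,\mathbb I\{g_k(x)\ne h(x)\}\bigr]\le\frac{C\kappa dL}{n_k}, \tag{9}
$$

where $x$ is a fresh instance.

Define $\Phi(z)=\sum_{j=-J+1}^z\sigma(j)$ for $-J\le z\le J$. Then $\Phi(0)\le1$ and $\Phi(z)\le(J+2)\sigma(z)$. Up to clipping, $z_k$ increases by one where $g_k\ne h$ and decreases by one elsewhere. Pointwise, therefore,

$$
\Phi(z_{k+1})\le\Phi(z_k)-\sigma(z_k)+2^{-J-1}+3\sigma(z_k)\,\mathbb I\{g_k\ne h\}.
$$

Write $\Phi_k=\mathbb E\,\Phi(z_k)$ and $r_k=\mathbb E\,\sigma(z_k)$. By (9),

$$
\Phi_{k+1}\le\Phi_k-r_k+\epsilon_k,\qquad\text{where }\epsilon_k=2^{-J-1}+C\kappa dL/n_k .
$$

For the last epoch $K$, which may be incomplete, the same inequality holds with $\Phi_{K+1}=0$, because $\sigma(z)\le\Phi(z)+2^{-J-1}$.

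The choice of $a_k$ ensures that $(a_k-a_{k-1})\Phi_k\le a_kr_k/2$. Multiplying the recursion by $a_k$, we obtain

$$
a_k\Phi_{k+1}-a_{k-1}\Phi_k\le-\tfrac12a_kr_k+a_k\epsilon_k .
$$

Summing over $k$ gives

$$
D_T\le2\sum_{k\le K}a_kr_k\le4+4\sum_{k\le K}a_k\epsilon_k .
$$

The claim follows from $\sum_{k\le K}a_k\le3T$ and $K\le C(J+1)L$. ∎

**Corollary 3.** Every total class of VC dimension $d\ge1$ satisfies $\mathcal R(\mathcal H,U)\le C\,\Psi(dL^3)$.

*Proof.* Let $V=dL^3$. If $U\ge\sqrt{\eta TV}$, take $\rho=\min\{1,U/T\}$ and $J=\lceil\log_2T\rceil$. Otherwise take $\rho=0$ and the least $J\ge0$ with $2^{-J}T\le V+\sqrt{\eta TV}$. In this case $J\le\lceil\log_2T\rceil$ and $\phi\ge\min\{1/2,\frac14\sqrt{\eta V/T}\}$. In both cases Lemma 3 gives the bound. ∎

## 5 Linear classification

We can now match the bounds for three classes of linear classifiers. Besides $\mathcal F_N$, let $\mathcal L_d$ be the class of homogeneous halfspaces in $\mathbb R^d$. Let $\mathcal M_\gamma$ be the class of classifiers $\operatorname{sign}\langle u,x\rangle$ on the unit ball of $\ell_2$, with $\|u\|\le1/\gamma$, each defined where $|\langle u,x\rangle|\ge1$.

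**Theorem 1.** For every $0<\eta\le1/4$ and every budget $U\ge0$, with $\Psi$ as in (1),

$$
\begin{aligned}
c\,\Psi(\ln N)&\le\mathcal R(\mathcal F_N,U)\le C\,\Psi(\ln N)&&\text{if }\max\{T^2,256\}\le N\le2^T,\\
c\,\Psi(d)&\le\mathcal R(\mathcal L_d,U)\le C\,\Psi(dL^3)&&\text{if }3\le d\le T,\\
c\,\Psi(\gamma^{-2})&\le\mathcal R(\mathcal M_\gamma,U)\le C\,\Psi(\gamma^{-2}L)&&\text{if }10\le\gamma^{-2}\le T .
\end{aligned}
$$

*Proof.* The three classes shatter $\lfloor\log_2N\rfloor$, $d$ and $\lfloor\gamma^{-2}\rfloor$ points, respectively. By (2), the additive terms $\ln N$ and $k$ in Corollary 1 can therefore be absorbed into the constants. Part (a) gives the first lower bound. For the other two we exhibit independent stars of arbitrarily large size $s$, which rules out the first alternative in part (b).

For $\mathcal L_d$, take $k=\lfloor d/3\rfloor$ blocks of three coordinates, and let $\alpha_i=2\pi i/s$. Let $x_{j,i}$ equal $(\cos\alpha_i,\sin\alpha_i,1)$ in block $j$ and zero elsewhere. Fix $\cos(2\pi/s)<a<1$. The weight vector whose $j$-th block is $(\cos\alpha_{i_j},\sin\alpha_{i_j},-a)$ is positive exactly on the points $x_{j,i_j}$.

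For $\mathcal M_\gamma$, take $k=\lfloor\gamma^{-2}/10\rfloor$ and orthonormal vectors $e_0,e_{j,i}$. Let

$$
x_{j,i}=\frac{e_0+e_{j,i}}{\sqrt2},\qquad u=\sqrt2\Bigl(2\sum_{j=1}^ke_{j,i_j}-e_0\Bigr).
$$

Then $\|u\|^2=8k+2\le\gamma^{-2}$. The inner product $\langle u,x_{j,i}\rangle$ is $+1$ if $i=i_j$ and $-1$ otherwise.

The first two upper bounds are Corollaries 2 and 3. For the third we use the experts of Ben-David et al. (2009), one for each $S\subseteq[T]$ with $|S|\le\gamma^{-2}$. Expert $S$ maintains a Perceptron and follows it, except that it predicts the opposite label in rounds $t\in S$. If such a round is kept, it performs a Perceptron update with that opposite label.

Run the Perceptron on the kept instances labeled by $h$, and let $S$ be its set of mistakes. The Perceptron bound gives $|S|\le\gamma^{-2}$, and expert $S$ agrees with $h$ on all kept rounds. There are at most $(T+1)^{\gamma^{-2}}$ experts, so Corollary 2 completes the proof. ∎

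The theorem has three regimes. Up to $\sqrt{\eta TV}$ aggressive updates bring no improvement in the rate. Beyond that point the regret decreases like $\eta TV/U$. It reaches the unrestricted rate when $U$ is of order $\eta T$, that is, about one aggressive update for each noisy label.

For $\mathcal F_N$, the aggressive side of the separation is a standard algorithm. With $\rho=\theta=1$, Algorithm 1 is online mirror descent on the simplex with the entropic regularizer, updating whenever the hinge loss is positive. Its regret is at most $16\ln N$, against $\Omega(\sqrt{\eta T\ln N})$ for every conservative algorithm. The hard distribution is also simple: one rare feature determines the label up to independent noise, and the other features are independent of it.

## 6 Arbitrary classes

We next determine the classes for which conservative learners can avoid the $\sqrt T$ rate. The idea is to predict at random in a region of uncertainty, and to shrink this region with classifiers that may abstain. El-Yaniv and Wiener (2012) analyze this approach for noiseless active learning.

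Under noise, the usual uniform convergence argument needs about $sd$ examples to halve the region. Hanneke and Yang (2015) handle noise by repeated queries within the cells of a partition built from a large unlabeled sample. A conservative learner has no such sample. The next lemma shows that about $s$ random examples suffice.

**Lemma 4.** Let $\mathcal H$ be total with star number $1\le s\le T$. There are $n\le CsL^4$ and a randomized rule with the following property. Given $n-1$ independent examples from any $P\in\mathcal P(\mathcal H,1/4)$, it outputs $f:\mathcal X\to\{-1,+1,\bot\}$ such that

$$
\mathbb E\,P\bigl(f(x)=\bot\bigr)\le\frac14
\qquad\text{and}\qquad
\mathbb E\,P\bigl(f(x)=-h(x)\bigr)\le\frac1T .
$$

*Proof.* Let $J=\lceil\log_2T\rceil$ and $n=JB+1$, where the integer $B$ is chosen below. Fix $x_1,\dots,x_n$ and consider the following game.

Nature chooses $h\in\mathcal H$ and a noise rate in $[0,1/4]$ for each index. Noisy labels $y_1,\dots,y_n$ are drawn independently, and an index $I$ is drawn uniformly. The player sees $I$ and all labels except $y_I$. It either guesses $h(x_I)$ or abstains, and pays $1$ for abstaining and $2^{J-2}$ for a wrong guess.

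We claim that the value of the game is at most $1/4$. The player has finitely many pure strategies. By the minimax theorem, it suffices to prove the claim when Nature uses a known, finitely supported prior.

The player reveals the labels to itself in a random order, with $I$ last. This order is a uniform permutation, independent of Nature's choice and of the labels. After $m$ steps, let $u_m(i)\le1/2$ be the posterior probability of the less likely value of $h(x_i)$. Given these $m$ steps, both $I$ and the next index are uniform over the unrevealed indices.

Draw $\ell_1,\dots,\ell_J$ independently and uniformly from $\{0,\dots,B-1\}$. Set $m_1=0$, $G_1=[n]$, and

$$
m_{j+1}=m_j+\ell_j,\qquad G_{j+1}=\{i\in G_j:u_{m_{j+1}}(i)\le2^{-j-1}\}.
$$

Fix $j$ and put $p=2^{-j}$. Condition on $\ell_1,\dots,\ell_{j-1}$ and on the first $m_j$ steps. Every $i\in G_j$ has $u_{m_j}(i)\le p$. By Lemma 5 in the Appendix, the posterior entropy of $(h(x_i))_{i\in G_j}$ is at most $Cps\ln^2(2^{J+1}n)$.

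Consider the next $B$ steps of the permutation. For an unrevealed index $i$, the conditional probabilities of $y_i=+1$ under the two values of $h(x_i)$ differ by at least $1/2$. By Pinsker's inequality, revealing $y_i$ after step $m$ gives at least

$$
\tfrac12u_m(i)\bigl(1-u_m(i)\bigr)\ge u_m(i)/4
$$

nats of information about $h(x_i)$. Thus a step whose index lies in $G_j$ and has $u_m(i)>p/2$ gives at least $p/8$ nats. By the chain rule, the expected number of such steps is at most $Cs\ln^2(2^{J+1}n)$.

Since $\ell_j$ is uniform, and $I$ has the same conditional law as the next index,

$$
\Pr(I\in G_j\setminus G_{j+1})\le\frac{Cs\ln^2(2^{J+1}n)}{B}\le\frac1{8J}
$$

for a suitable $B\le CsL^3$.

The player abstains unless $I\in G_{J+1}$. In that case it guesses the value that is more likely after $m_{J+1}$ steps. It abstains with probability at most $1/8$ and guesses wrongly with probability at most $2^{-J-1}$. This proves the claim.

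An optimal strategy therefore abstains with probability at most $1/4$ and errs with probability at most $2^{-J}\le1/T$, for every choice of Nature. To define $f(x)$, permute $x$ and the $n-1$ training instances uniformly at random, and apply the optimal strategy for the resulting tuple. If $x$ is a fresh instance, its position is uniform and independent of the tuple. This is the leave-one-out argument of Haussler et al. (1994), and it gives both bounds. ∎

**Theorem 2.** Let $\mathcal H$ be a total class with VC dimension $1\le d\le T$ and star number $s\le\infty$. Then

$$
c\Bigl(d+\min\bigl\{s,\sqrt{\eta T}\bigr\}\Bigr)\le\mathcal R(\mathcal H,0)\le CL^5\min\bigl\{s,\ d+\sqrt{\eta Td}\bigr\}.
$$

*Proof.* The lower bound follows from (2) and Corollary 1(b) with $k=1$. The second term in the upper bound follows from Corollary 3. It remains to prove the bound $CsL^5$, and we may assume $s\le T$.

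The learner works in $K=\lceil\log_2T\rceil$ stages, starting with $\mathcal X_1=\mathcal X$. In stage $k$ it predicts by a fair coin on $\mathcal X_k$, until it has made $n-1$ mistakes there. These mistakes are independent draws from $P(\cdot\mid x\in\mathcal X_k)$. It applies Lemma 4 to them and obtains $f_k$. From then on it follows $f_k$ on the part of $\mathcal X_k$ where $f_k\ne\bot$, and the rest of $\mathcal X_k$ becomes $\mathcal X_{k+1}$. After stage $K$ it predicts $+1$ on $\mathcal X_{K+1}$. This learner is conservative.

For the analysis, extend the sequence of examples beyond $T$, so that every stage whose region has positive mass is completed. Each stage flips at most $2n$ coins in expectation. The set on which it commits to the wrong label has expected mass at most $1/T$. The expected mass of $\mathcal X_{K+1}$ is at most $4^{-K}$. Hence

$$
D_T\le2nK+K+4^{-K}T\le CsL^5 . \qquad ∎
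$$

Fix $\mathcal H$ and $\eta$, and let $T$ grow. Theorem 2, Corollary 3 and (2) give the following complete list of cases, where $\tilde\Theta$ hides powers of $\ln T$.

| Class | Conservative regret | Unrestricted regret |
|---|---|---|
| $s<\infty$ | $\tilde\Theta(s)$ | $\tilde\Theta(d)$ |
| $s=\infty$, $d<\infty$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(d)$ |
| $d=\infty$ | $\Theta(T)$ | $\Theta(T)$ |

Apart from logarithms, the upper bound of Theorem 2 cannot be improved in terms of $d$ and $s$. Split $s$ points into $d$ equal blocks, and take all classifiers with at most one positive point in each block. This class has VC dimension $d$ and star number $s$. Corollary 1(b) with $k=d$, together with (2), gives the matching lower bound.

## 7 The role of correct rounds

We close with three short results on where the advantage of aggressive updates comes from.

### 7.1 Worst-case sequences

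Suppose that the best of $N$ experts makes at most $K$ mistakes. The optimal worst-case regret of unrestricted learners is of order $\sqrt{K\ln N}+\ln N$ (Cesa-Bianchi et al., 1997). A conservative learner can attain this rate. The algorithm below is a two-label relative of Exp4 (Auer et al., 2002), with a truncation in the spirit of Allen-Zhu et al. (2018).

**Theorem 3.** For every $K\ge1$ and $N\ge2$, some conservative learner makes at most $K+4\sqrt{K\ln N}+4\ln N$ mistakes in expectation on every sequence on which one of $N$ experts makes at most $K$.

*Proof.* Let $\alpha=\min\{1/4,\sqrt{\ln N/(4K)}\}$, and start with unit weights. If a fraction $a$ of the weight votes for a label, predict that label with probability $(a-\alpha)/(1-2\alpha)$, clipped to $[0,1]$. After a mistake, multiply the weights of the experts that voted for the prediction by $1-\alpha/a$.

Each mistake multiplies the total weight by $1-\alpha$. In a round where the best expert is wrong, its log-weight does not change if $a\le\alpha$. Otherwise it decreases in expectation by at most

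$$
\frac{a-\alpha}{1-2\alpha}\,\ln\frac a{a-\alpha}\le\frac\alpha{1-2\alpha}.
$$

Comparing this weight with the total shows that the expected number of mistakes is at most $(\ln N)/\alpha+K/(1-2\alpha)$. The choice of $\alpha$ gives the claim. ∎

With $K=\eta T$, this is the conservative rate in Theorem 1. Conservative learners are thus optimal against adversarial noise, but gain nothing when the noise is random.

### 7.2 Unlabeled data

Lemma 1 relies on the instance distribution being unknown. For $\mathcal F_N$, this is the only obstacle.

**Theorem 4.** Assume that in each round the learner also receives, and may store, an independent unlabeled instance $x'_t$ drawn from $P$. Then some learner that makes no aggressive update has $R_T\le288\ln N$ on $\mathcal P(\mathcal F_N,\eta)$.

*Proof.* Start with unit weights, and predict with the weighted majority classifier $g_t$. Multiply the weight of each $f\in\mathcal F_N$ by $e^{-\ell_t(f)/36}$, where

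$$
\ell_t(f)=\mathbb I\{f(x'_t)\ne g_t(x'_t)\}-2\,\mathbb I\{g_t(x_t)\ne y_t,\ f(x_t)\ne g_t(x_t)\}.
$$

This uses $(x_t,y_t)$ only after a mistake. Given the past, the mean of $\ell_t(f)$ is $P(f\ne y)-P(g_t\ne y)$.

Let $Z=\ell_t(f)-\ell_t(h)$ and $\delta_f=P(f\ne h)$. Then $\mathbb EZ\ge\delta_f/2$, $|Z|\le3$ and $\mathbb EZ^2\le3\,\mathbb E|Z|\le9\delta_f$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{-Z/36}\le1-\delta_f/144$.

The weighted average of $\delta_f$ is at least $P(g_t\ne h)/2$. The logarithm of the ratio between the total weight and the weight of $h$ therefore decreases in expectation by at least $P(g_t\ne h)/288$. It starts at $\ln N$ and is never negative, so $D_T\le288\ln N$. ∎

### 7.3 Passive-Aggressive

On particular families of distributions, correct rounds help even without noise. Recall that PA-I with parameter $a>0$ starts from $w=0$ and performs the update

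$$
w\leftarrow w+\min\Bigl\{a,\frac{[1-y\langle w,x\rangle]_+}{\|x\|^2}\Bigr\}\,yx .
$$

In the family below, a rare feature usually appears first in an example that is easy to classify without it.

**Theorem 5.** For every $T$ there is a family of linearly separable distributions such that PA-I, with any parameter, makes at most $2$ mistakes in expectation on each of them. Every conservative learner makes at least $0.3\lfloor\sqrt T\rfloor$ mistakes in expectation on one of them.

*Proof.* Let $n=\lfloor\sqrt T\rfloor$, and index the family by $\xi\in\{-1,+1\}^n$. Draw $i\in[n]$ uniformly and set $y=\xi_i$. With probability $1/n$ the instance is *hard* and equals $e_i$. Otherwise it is *easy* and equals $\xi_ie_0+e_i$. The vector $\sum_i\xi_ie_i$ separates the data.

Under PA-I, the quantities $w_0$ and $\xi_iw_i$ never decrease. Each update increases $w_0$ by at most $(1-w_0)/2$, so $w_0<1$ throughout. The first occurrence of $i$ therefore has positive hinge loss and makes $\xi_iw_i>0$. After that, all examples with index $i$ are classified correctly.

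Also, once the algorithm has erred on an easy example, we have $w_0>0$, and it never errs on an easy example again. Every other mistake is a first occurrence that is hard. The expected number of these is at most $n\cdot(1/n)=1$.

Now take a conservative learner and draw $\xi$ uniformly. Fix $i$, and condition on the seed, the other signs, and the index and type of every round. Compare the two runs with $\xi_i=\pm1$. If neither errs on index $i$, their records coincide at all times. They then make the same prediction on the hard instance $e_i$, whose labels in the two runs are opposite.

Hence one of the two runs errs on index $i$ whenever $e_i$ occurs. This has probability $1-(1-n^{-2})^T\ge1-1/e$. Summing over $i$ gives at least $n(1-1/e)/2$ expected mistakes. ∎

No larger gap is possible on i.i.d. data. Suppose that some learner makes at most $M$ mistakes in expectation on a family of distributions, where $1\le M\le T$. A conservative learner can flip coins until it has made $n=\lceil\sqrt{MT}\rceil$ mistakes, which form an i.i.d. sample. It then runs the first learner on this sample and adopts one of its $n$ successive classifiers at random. It makes at most $n+TM/n=O(\sqrt{MT})$ mistakes in expectation.

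## 8 Conclusions

We proved that aggressive updates are necessary for fast rates in noisy online linear classification, and determined how many are needed for each level of regret. For arbitrary VC classes, the star number decides whether they change the dependence on the horizon. The gain concerns the regret: the leading term in the number of mistakes, which is due to the noise itself, is the same for both kinds of learners.

Several questions remain. Our bounds for halfspaces and margin classes differ by logarithmic factors, which we did not try to optimize. For a given class, the two sides of Theorem 2 can also differ by a factor of $\sqrt d$, and closing this gap requires a finer parameter. Finally, the learners for $\mathcal F_N$ run in time $O(N)$ per round, and Algorithm 2 needs only $O(L^2)$ empirical risk minimizations. The learner for $\mathcal M_\gamma$ and the rule of Lemma 4 are not efficient, and it would be useful to know how much of the tradeoff can be attained in polynomial time.

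## Appendix: Technical lemma

The proof below uses Gilmer's (2022) idea of bounding the entropy of a union of independent random sets one coordinate at a time. Brakensiek and Guruswami (2025) used that idea to obtain an entropy bound of the same type in terms of non-redundancy, which is the star number at a fixed center. We include a short direct proof of the version we need.

**Lemma 5.** Let $\mathcal H$ be total with star number $1\le s<\infty$, and let $h$ be a random element of $\mathcal H$. Let $x_1,\dots,x_n$ be points and $g_1,\dots,g_n$ be labels such that $\Pr(h(x_i)\ne g_i)\le p$ for all $i$, where $0<p\le1/2$. Then the entropy of $(h(x_1),\dots,h(x_n))$ is at most $Cps\ln^2(2n/p)$.

*Proof.* Write $\mathrm H$ for entropy and $\mathrm H_2$ for the binary entropy function. Let $A=\{i:h(x_i)\ne g_i\}$, and let $W$ be the union of $r=\lceil1/p\rceil$ independent copies of $A$.

Suppose that the possible values of $W$ shatter a set $I$. For each $i\in I$, some $h_i\in\mathcal H$ then differs from $g$ on $I$ exactly at $i$. Removing one index $i_0$ leaves a star centered at $h_{i_0}$, so $|I|\le s+1$. By Sauer's lemma,

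$$
\mathrm H(W)\le(s+1)\ln(n+1).
$$

Let $q_i=\Pr(i\in A\mid A\cap[i-1])$, so that $\mathbb Eq_i\le p$. Given the first $i-1$ coordinates of all the copies, the probability that $i\notin W$ is a product $Z_i$ of $r$ independent copies of $1-q_i$. Conditioning reduces entropy, and $\mathrm H_2(z)\ge2z(1-z)$. Hence

$$
\mathrm H(W)\ge2\sum_{i=1}^n\mathbb E\bigl[Z_i-Z_i^2\bigr].
$$

Put $a=\mathbb E(1-q_i)$ and $b=\mathbb E(1-q_i)^2\ge(1-p)^2$. Since $(1-p)^{1/p}\ge1/4$,

$$
\mathbb E\bigl[Z_i-Z_i^2\bigr]=a^r-b^r\ge rb^{r-1}(a-b)\ge\frac{\mathbb E[q_i(1-q_i)]}{16p}.
$$

It follows that $\sum_i\mathbb E[q_i(1-q_i)]\le8p(s+1)\ln(n+1)$.

Finally, let $\mu=\min\{q,1-q\}\le2q(1-q)$. For every $\epsilon\in(0,1)$, concavity gives

$$
\mathrm H_2(q)\le\mu\ln(e/\mu)\le\epsilon+\mu\ln(1/\epsilon).
$$

Taking $\epsilon=p/n$, we conclude that

$$
\mathrm H(A)=\sum_{i=1}^n\mathbb E\,\mathrm H_2(q_i)\le p+16p(s+1)\ln(n+1)\ln(n/p). \qquad ∎
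$$
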